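# The Exact Energy Range of Weight-Truncated Pauli Simulation in Quantum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-truncated Pauli propagation is used as a differentiable surrogate for training quantum circuits. We ask where minimizing this surrogate leads. We consider single-qubit and $ZZ$ rotations on a connected $n$-vertex graph, with input $|0^n\rangle$ and truncation to weight $k$ after every gate, where $2\le k<n$. For every traceless Hamiltonian $H$ with terms of weight below $k$, we prove that the infimum of the truncated energy over all circuits is exactly $-\|H\|_2\sqrt{D_k}$. Here $\|H\|_2$ is the Euclidean norm of the Pauli coefficients, and $D_k$ counts the nonempty vertex sets of size at most $k$, excluding independent sets of size $k$. The infimum therefore falls strictly as the cutoff grows. Moreover, any circuit can be rewritten with polynomial overhead, without changing its unitary, so that its truncated energies at all these cutoffs take independently prescribed values, up to an inverse-polynomial margin at the ends of their ranges. Finally, fix $k$ and take a polynomial-depth layered ansatz with a random, slowly varying identity-block initialization. Unless the initial energy is near the top of the range, gradient descent approaches the infimum in polynomially many steps with high probability, while the implemented unitary stays close to the identity.

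## 1 Introduction

Classical simulators are increasingly used to train quantum circuits as well as to evaluate them. Pauli propagation suits this task because it evolves an observable in a sparse basis and can be differentiated efficiently [1, 2]. A standard way to keep the expansion small is to delete every string of weight above a cutoff $k$. For locally scrambling random circuits, weight truncation has mean-squared error at most $(2/3)^{k+1}\|H\|_2^2$ [3]. For an individual circuit, accuracy is usually assessed by raising the cutoff or by monitoring the discarded norm.

An optimizer, however, selects its circuits by looking at the surrogate, so average-case guarantees do not cover them. Zhang et al. [4] showed that a truncated simulator can have accurate values and inaccurate gradients, and introduced an unbiased stochastic simulator in response. They also observed that milder truncation often fails to repair the optimization. Li and Zhang [5] found numerically that weight truncation estimates energies poorly but gives useful initial parameters at moderate depth. Misleading convergence tests have been reported for truncated kicked-Ising simulations [6].

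The closest rigorous worst-case result is due to González-García, Cirac and Trivedi [7]. For truncation by total path weight in noisy circuits, they construct a circuit and an observable whose error grows exponentially with a logarithmic cutoff. Like the bias theorem of [4], this exhibits particular bad instances. It does not determine the optimum of the surrogate for a given Hamiltonian, the relation between different cutoffs, or whether training reaches the bad circuits.

This leaves a basic question: **what does one obtain by minimizing a weight-truncated energy?** We determine the infimum exactly, on every connected graph and for every Hamiltonian that fits below the cutoff. We show that, over polynomial-size circuits, the values at different cutoffs are independent of one another and of the implemented unitary. We then show that gradient descent approaches the infimum from a random initialization that does not depend on the Hamiltonian.

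The mechanism is a Zeno effect in operator space. Projected generators appear in the error analysis of [8], and Burgarth et al. [9] showed that Zeno projections can greatly enlarge a dynamical Lie algebra. We identify the enlargement caused by weight truncation and prove that short circuits can access it.

## 2 Method

Let $G$ be a connected graph on $[n]$, with $n\ge3$. The generator set $\mathcal G$ consists of all $X_i,Y_i,Z_i$ and of $Z_iZ_j$ for the edges $ij$. A circuit is $U(\theta)=e^{-i\theta_1P_1/2}\cdots e^{-i\theta_LP_L/2}$ with $P_j\in\mathcal G$. A *layer* contains every generator once, in a fixed order, each with its own parameter. Any circuit of $L$ gates embeds in $L$ layers by setting the other angles to zero.

We treat Pauli strings as an orthonormal basis, with norm $\|\cdot\|_2$. The weight $|Q|$ is the number of non-identity letters of $Q$. Let $A_PQ=\frac i2[P,Q]$, and let $\Pi_k$ project onto strings of weight at most $k$. The simulator computes

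$$
\hat H_k=\Pi_ke^{\theta_LA_{P_L}}\cdots\Pi_ke^{\theta_1A_{P_1}}H,\qquad \hat f_k(\theta)=\langle0^n|\hat H_k|0^n\rangle .
$$

The true energy is $\hat f_n$.

Call a string $Q\ne I$ **$k$-mobile** if $|Q|<k$, or if $|Q|=k$ and its support contains an edge. Let $V_k$ be the real span of these strings and $N_k=\dim V_k$. For $k\ge2$ we have $3n\le N_k\le(3n+1)^k$.

Throughout, $2\le k_0<n$ and $H\ne0$ is a real combination of $M$ strings that are $k_0$-mobile. This includes every traceless Hamiltonian with terms of weight below $k_0$. With $k_0=2$ it includes every traceless Hamiltonian with terms on the vertices and edges of $G$.

Let $I_k(G)$ be the number of independent sets of size $k$, and define

$$
D_k=\sum_{w=1}^k\binom nw-I_k(G),\qquad R_k=\|H\|_2\sqrt{D_k}.
$$

**Theorem 1 (Exact range and independence of cutoffs).** *Every circuit satisfies $|\hat f_k|\le R_k$ for $k_0\le k<n$. Conversely, let $U_0$ be a circuit of $L_0$ gates, let $\epsilon\in(0,1)$, and choose any numbers $y_k$ with $|y_k|\le(1-\epsilon)R_k$. There is a circuit of $\mathrm{poly}(n,M,L_0)/\epsilon$ gates that equals $U_0$ up to a global phase and satisfies*

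$$
\hat f_k=y_k,\qquad \|\hat H_k\|_2\ge(1-\epsilon)\|H\|_2\qquad\text{for all }k_0\le k<n .
$$

*In particular, the infimum of $\hat f_k$ over all circuits is $-R_k$.*

The true ground energy is at least $-\sqrt M\,\|H\|_2$. Once $D_k>M$, the infimum lies below it, and each further increase of the cutoff widens the gap until truncation disappears at $k=n$. Choosing all $y_k$ equal gives a circuit whose energy appears perfectly converged and whose discarded norm is small, whatever state $U_0$ prepares.

To state the result on training, we use a slowly varying version of identity-block initialization [10]. Let $\tau=1/(4|\mathcal G|)$ and let $\ell$ be even. Draw *pulses* $\xi^{(1)},\dots,\xi^{(\ell/2)}$ independently and uniformly from $\{\pm\tau\}^{\mathcal G}$, and set $\xi^{(\ell+1-r)}=-\xi^{(r)}$. Pulse $r$ initializes $m$ consecutive layers, each at the angles $\xi^{(r)}/m$. Call this point $\theta^0$. All $L=|\mathcal G|\ell m$ parameters are then trained separately.

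**Theorem 2 (Gradient descent approaches the spurious optimum).** *Let $k_0\le k<n$ and $\epsilon\in(0,1/4)$, and suppose $\langle0^n|H|0^n\rangle\le(1-2\epsilon)R_k$. There are $\ell,m\le\mathrm{poly}(N_k,1/\epsilon)$, independent of $H$, such that the following holds with probability at least $1-\epsilon$. For every $0<\eta\le\epsilon^2/(20N_k^2L)$, the iteration*

$$
\theta\leftarrow\theta-\eta\,\nabla\hat f_k(\theta)/R_k,
$$

*started at $\theta^0$, reaches $\hat f_k\le-(1-\epsilon)R_k$ within $5N_k^2/(\epsilon\eta L)$ steps. Every iterate up to that time satisfies*

$$
\|U(\theta)-I\|\le\epsilon,\qquad\|\hat H_k\|_2\ge(1-\epsilon)\|H\|_2 .
$$

Thus the reported energy approaches $-R_k$ while the true energy remains within $2\epsilon\|H\|$ of that of $|0^n\rangle$.

The proofs have three steps. First, we pass to the Zeno limit. The map $A_P$ rotates the strings that anticommute with $P$ in pairs. Call such a string *blocked* if its partner has weight above $k$, and let $B_{P,k}$ project onto the blocked strings.

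A weight-$k$ string with independent support either commutes with a given $ZZ$ generator or is blocked by it, so its support cannot change. By antisymmetry of $\Pi_kA_P\Pi_k$, the space $V_k$ is invariant under $A_{P,k}=\Pi_kA_P$. On $V_k$,

$$
\Pi_ke^{tA_P}=e^{tA_{P,k}}-(1-\cos t)B_{P,k}. \tag{1}
$$

Splitting a gate into $m$ equal rotations therefore implements the orthogonal map $e^{tA_{P,k}}$ to error $t^2/(2m)$, without changing the physical unitary.

Second, a slow rotation by $\pi$ differs from the exact one by a sign on the blocked strings. This sign detects the cutoff. We use it to build every element of $SO(V_k)$ while acting trivially at all other cutoffs, including the exact one (Appendix A).

Third, this independence makes the contributions of the individual gates to the physical update cancel along a random slow circuit, while their contributions to the surrogate add up (Appendix B).

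## 3 The Ising Benchmark

We evaluate the results on the transverse-field Ising chain used in [4], with $H=-\sum_{i<n}Z_iZ_{i+1}-\sum_iX_i$. Here $G$ is a path, $k_0=2$, $\|H\|_2^2=2n-1$ and $I_k(G)=\binom{n-k+1}{k}$. For fixed $k$, the infimum is $-\Theta(n^{k/2})$. At $n=15$, the true energy is at least $-29$, whereas Theorem 1 gives the following values.

| Cutoff $k$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $D_k$ | 29 | 289 | 1445 | 4481 |
| $\inf\hat f_k$ | $-29$ | $-91.5$ | $-204.7$ | $-360.5$ |

Unphysical energies already occur at a depth independent of the system size.

**Corollary 3 (Constant depth).** *For this chain, fix $k\ge3$ and $C>0$. There is a number $d$ such that, for all sufficiently large $n$, the $d$-layer ansatz has $\min_\theta\hat f_k\le-Cn$.*

*Proof.* Divide the chain into blocks of between $b$ and $2b$ sites, with $b>k$. Apply Theorem 1 with $\epsilon=1/2$ to each block, and run the resulting circuits in parallel. This takes $\mathrm{poly}(b)$ layers.

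The surrogate is linear in $H$. The terms within a block stay there and contribute $-\Omega(b^{k/2})$. A bond between two blocks evolves within the mobile strings on at most $4b$ sites, so it contributes $O(b^{(k-1)/2})$ in absolute value. For large $b$, the total is at most $-\Omega(b^{k/2-1})\,n$. Choose $b$ large enough. ∎

The polynomials in our bounds have large degree. The results therefore do not predict the behaviour of the five-layer experiments in [4], and they do not conflict with the benefits observed in [5]. We make no claim about coefficient or frequency truncation, or about training from independently drawn angles.

## Appendix A. Proof of Theorem 1

### A.1 Words

We treat all cutoffs at once on $V=\bigoplus_{k=2}^nV_k$. A basis vector $(k,Q)$ has *level* $k$ and *slack* $s=k-|Q|$. Put $E_P(t)=\bigoplus_ke^{tA_{P,k}}$.

A *word* is a product of such maps. By periodicity, its angles may be taken in $[-\pi,\pi]$. A word is *short* if its length is at most $n^{O(1)}$, with absolute constants. A *level-$k$ word* acts as the identity on every other level. On level $n$, a word acts as conjugation by its physical unitary. Hence the unitary of a level-$k$ word with $k<n$ is a global phase.

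Single-qubit gates act exactly on every level. Each rotation in $SO(3)$ of the letters $X,Y,Z$ at one site is a word of length at most three.

Each $E_P(\pi/2)$ is a signed permutation of the basis. A two-qubit Clifford gate on an edge is a product of such rotations on that edge. Along this product the weight of a string exceeds its initial value by at most one, so the word acts exactly on inputs of slack at least one. Composing SWAP gates gives two consequences.

- Every permutation of the qubits has a short signed-permutation word that is exact on slack at least one.
- A CNOT between any two qubits has a short signed-permutation word that is exact whenever the input and its true image both have slack at least one.

### A.2 Controlled rotations

Call a predicate *simple* if it has a fan-in-two Boolean formula of depth $O(\log n)$. Conjunctions, disjunctions and exact counts of polynomially many simple predicates are simple. We nest these operations only a bounded number of times.

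A letter $Q_j$ is encoded by the bits $x_j=[Q_j\in\{X,Y\}]$ and $[Q_j\in\{Y,Z\}]$. Subsets of $[n]$ are encoded by their indicator bits. The next lemma uses Barrington's commutator technique [11].

**Lemma 4.** *Fix $k<n$, a site $i$, a simple predicate of the letters outside $i$, and $r\in SO(3)$. There is a short level-$k$ word that applies $r$ at site $i$ to the strings of weight $k-1$ that have $Q_i\ne I$ and satisfy the predicate, and fixes every other basis vector.*

*Proof.* A *condition* $\varphi$ is a set of basis vectors with $Q_i\ne I$ that is closed under changing $Q_i$ among $X,Y,Z$. Let $C_\varphi(r)$ apply $r$ at site $i$ on $\varphi$ and fix everything else. The cost $c(\varphi)$ is the word length needed for the worst $r$. We use three rules.

1. Multiplying $C_\varphi(r^{-1})$ by the unconditional rotation $r$ gives $c(\neg\varphi)\le c(\varphi)+3$.
2. Every element of $SO(3)$ is a commutator, and $[C_\varphi(r),C_\psi(r')]=C_{\varphi\wedge\psi}([r,r'])$. Hence $c(\varphi\wedge\psi)\le2c(\varphi)+2c(\psi)$.
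3. Suppose a word of length $\lambda$ is a diagonal sign matrix that equals $(-1)^{\varphi x_i}$ whenever $Q_i\ne I$. Then $c(\varphi)\le2\lambda+12$. Indeed, this word is a controlled half-turn. Every rotation is a product of two conjugates of a half-turn, and the signs on strings with $Q_i=I$ cancel in that product.

Suppose first that $i$ has two distinct neighbours $j,l$. Such a vertex exists because $n\ge3$. The word

$$
\Sigma=E_{Z_iZ_j}(\pi)E_{Z_i}(\pi)E_{Z_j}(\pi)
$$

is diagonal, with sign $-1$ exactly on the strings blocked by $Z_iZ_j$. By rule 3, the condition $\varphi_0=[s=0,\ Q_j=I]$ has constant cost.

Let $K=E_{Z_iZ_l}(\pi/2)$. If $Q_i=Z$, then $K$ fixes $Q$ or lowers its weight, and $K^{-1}\Sigma K$ has sign $+1$ at $Q$. If $x_i=1$, then $K$ preserves $x_i$ and $Q_j$. In that case it raises the weight when $Q_l=I$ and $s\ge1$, lowers it when $Q_l=Z$, and otherwise fixes $Q$. Rule 3, applied to $K^{-1}\Sigma K$, gives constant cost for

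$$
\varphi_1=[Q_j=I]\wedge\big([s=1,\ Q_l=I]\vee[s=0,\ Q_l\ne Z]\big).
$$

So $\varphi_1\wedge\neg\varphi_0=[s=1,\ Q_j=Q_l=I]$ has constant cost. Its controlled rotations are supported on slack one. Conjugating by qubit permutations therefore gives this condition polynomial cost for all distinct $i,j,l$.

A string of slack one has two empty sites exactly when its level is below $n$. A balanced disjunction over $j,l$ thus gives polynomial cost, at every site $i$, for

$$
\chi=[s=1,\ \text{level}<n].
$$

Next let $j$ be a neighbour of $i$, and conjugate the sign matrix $(-1)^{\chi x_i}$ by $E_{Z_iZ_j}(\pi/2)$. This permutation preserves $x_i$, and its effect on the weight is the same for $Q_i=X$ and $Q_i=Y$. The result is therefore $(-1)^{\psi x_i}$ for some condition $\psi$. A string of slack one with $x_i=1$ keeps its slack exactly when $x_j=1$. Hence $\chi\wedge\psi=\chi\wedge x_j$ has polynomial cost. Qubit permutations and single-qubit Clifford gates give the same for both bits of every site $j\ne i$.

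Finally, take a formula for the given predicate together with the test $|Q|=k-1$. Replace each input bit by its conjunction with $\chi$, and conjoin the output with $\chi$. By rules 1 and 2, each level of the formula multiplies the cost by at most a constant. The total cost is polynomial. ∎

Write $Z_T=\prod_{l\in T}Z_l$.

**Lemma 5.** *Fix $k<n$, and let $P=Y_i$ or $P=Y_iZ_j$. Let $\mathcal F$ be a simple family of sets $T$, disjoint from the support of $P$, with $|T|\le k-2$. If $P=Y_iZ_j$ and $ij$ is not an edge, assume $|T|\le k-3$. There is a short level-$k$ word that rotates $X_iZ_T$ towards $A_P(X_iZ_T)$ by a given angle $t$ for every $T\in\mathcal F$, and fixes all other strings.*

The partner $A_P(X_iZ_T)$ is $Z_iZ_T$ or $Z_iZ_jZ_T$, respectively.

*Proof.* We first construct the diagonal matrix $\Sigma$ that has sign $-1$ exactly on $(k,X_iZ_T)$ and $(k,Y_iZ_T)$ for $T\in\mathcal F$.

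List the other sites as $l_1,\dots,l_{n-1}$. Let $K_p$ be the word for the CNOTs from $i$ to $l_1,\dots,l_p$. Up to phases, the true gates map the pair $\{X_i,Y_i\}Z_T$ onto $\{X_i,Y_i\}Z_TX_{l_1}\cdots X_{l_p}$. The weight of these strings is $1+|T\cup\{l_1,\dots,l_p\}|$. As $p$ grows, this rises from at most $k-1$ to $n$ in steps of at most one.

Let $p(T)\ge0$ be the first index at which the weight is $k-1$. Up to this index the slack is positive, so the word $K_{p(T)}$ acts exactly on the pair. For fixed $p$, the images with $T\in\mathcal F$ and $p(T)=p$ are specified by a simple predicate. Lemma 4 supplies a half-turn about $Z$ that flips exactly these images. Conjugating it by $K_p$ and multiplying over $p$ gives $\Sigma$.

Next let $E(t)$ be a word for the rotation about $P$. For $P=Y_iZ_j$, obtain it from an edge rotation by conjugating with a single-qubit Clifford gate and, if $ij$ is not an edge, with a qubit permutation. Then $E(t)$ rotates disjoint pairs of basis vectors. By the bounds on $|T|$, it pairs $X_iZ_T$ with its true partner and fixes $Y_iZ_T$. The word

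$$
E(t/2)\,\Sigma\,E(-t/2)\,\Sigma \tag{2}
$$

equals $E(t)$ on pairs with exactly one flipped member and is the identity elsewhere. These are precisely the required pairs. ∎

**Lemma 6.** *For $k<n$, every rotation in the plane of two $k$-mobile strings is a short level-$k$ word. Consequently, every element of $SO(V_k)$ is a level-$k$ word of length at most $\Lambda=N_k^2\,n^{O(1)}$.*

*Proof.* Apply Lemma 5 to a single set $T$ and conjugate by single-qubit Clifford gates. This gives the plane $(Q,Q')$ whenever $|Q|\le k-1$ and $Q'$ arises as follows: change one non-identity letter to another, and optionally place any letter on an empty neighbour of that site.

These moves and their reverses connect every mobile string to $Z_1$ in $O(n^2)$ steps. A string of weight $k$ first deletes a letter using an edge in its support. Below weight $k$, a letter can be relabelled, or moved to an empty neighbour by one insertion and one deletion. We can therefore bring letters together and delete them one at a time.

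Conjugating a rotation in the plane $(Q,Q')$ by a quarter-turn in $(Q',Q'')$ gives a rotation in $(Q,Q'')$. Lengths add along a path, which proves the first claim. Every element of $SO(V_k)$ is a product of at most $N_k^2$ coordinate-plane rotations, which proves the second. ∎

### A.3 Preparing the readout vector

Let $z_k$ be the sum of the $k$-mobile strings of the form $Z_S$. Then

$$
\|z_k\|_2^2=D_k,\qquad \hat f_k=\langle z_k,\hat H_k\rangle. \tag{3}
$$

The vector $z_k$ can have exponentially many terms. We prepare it by splitting amplitude along a tree, as in [12], and by amplitude amplification [13].

**Lemma 7.** *For $k<n$, a short level-$k$ word maps $Z_1$ to $z_k/\sqrt{D_k}$.*

*Proof.* Conjugate the $Y_iZ_j$ rotation of Lemma 5 by the $Y_i$ quarter-turn for the same family. The result rotates $Z_S$ towards $Z_{S\cup\{j\}}$ for all $S=T\cup\{i\}$ with $T\in\mathcal F$, and fixes every other string. Call it a *transfer*. We call a squared coefficient a *mass*.

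*Weights below $k$.* Consider a unit target vector $\sum_{1\le|S|<k}a_{|S|}Z_S$ with all $a_w\ge0$. Arrange the sets in a forest, where the parent of $S$ is $S\setminus\{\max S\}$ and the roots are the singletons. The target mass in the subtree of $S$ depends only on $|S|$ and $\max S$.

Use Lemma 6 to give each root its subtree's mass. Then, for $w=1,\dots,k-2$ and each $i<j$, apply a transfer to all $S$ with $|S|=w$ and $\max S=i$. Choose the common angle so that $S\cup\{j\}$ receives its subtree's mass. These $O(n^3)$ operations prepare the target. They fix $Y_1$ and every string of weight $k$.

*Weight $k$.* Let $e$ be the normalized sum of the mobile $Z_S$ with $|S|=k$. Order the edges of $G$. If the first edge contained in such a set is $ij$, with $i<j$, define its parent by deleting $j$. Every set of size $k-1$ has fewer than $n$ children, and they have distinct first edges.

Prepare the uniform vector on sets of size $k-1$, and fix $\mu\in(0,1/n]$. Process the edges $ij$ in order. For each $0\le c\le n-2$, apply a transfer with $\sin^2t=\mu/(1-c\mu)$ to the parents that have a child with first edge $ij$ and exactly $c$ earlier children. This family is simple. Each child receives the fraction $\mu$ of its parent's original mass. The result is

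$$
v_+=\cos\alpha\;e'+\sin\alpha\;e,
$$

where $e'$ is a unit vector of weight $k-1$. Negating these transfer angles prepares $v_-=\cos\alpha\;e'-\sin\alpha\;e$.

At least $\binom{n-2}{k-2}\ge\frac1n\binom n{k-1}$ sets of size $k$ contain an edge. Thus $\sin^2\alpha$ is proportional to $\mu$, with ratio at least $1/n$. We can therefore choose $\mu$ so that $\alpha=\pi/(8n+2)$.

Both preparations fix $Y_1$. Conjugating the half-turn in $(Z_1,Y_1)$ by them gives half-turns in $(v_\pm,Y_1)$. The product of these two half-turns fixes $Y_1$ and, in the appropriate order, rotates $e'$ towards $e$ by $4\alpha$. Applying it $n$ times maps $v_+$ to $e$. We have prepared $e$ by a short word that fixes $Y_1$.

*Combination.* Rotate $Z_1$ to $aZ_1+bY_1$, where $a,b\ge0$ and $a^2$ is the target mass at weight $k$. Apply the preparation of $e$, then turn $Y_1$ into $Z_1$. Finally apply the preparation of the uniform vector on weights below $k$, which fixes $e$. ∎

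### A.4 Completion of the proof

Truncated gates are contractions on $V_k$, so (3) gives $|\hat f_k|\le R_k$.

For the converse, let $Q_1,\dots,Q_{L_0}$ be the generators of $U_0$, and put $Q_{L_0+1}=Z_1$. All of them are mobile on every level. For $t=(t_k)_{k_0\le k<n}$ with $t_k\in[0,\pi]$, build a word $W(t)$ as follows.

1. On each level $k_0\le k<n$, rotate $H$ to $\|H\|_2Q_1$ using $O(M)$ plane rotations.
2. For $r=1,\dots,L_0$, apply the map $E_{Q_r}$ with the $r$-th angle of $U_0$. It fixes $Q_r$. Then turn $Q_r$ into $Q_{r+1}$ on each level $k_0\le k<n$.
3. On each such level, rotate $Z_1$ towards $Y_1$ by $t_k$ and apply Lemma 7.

This word has length $\lambda=\mathrm{poly}(n,M,L_0)$. Only the gates of $U_0$ act on level $n$, so its physical unitary is $U_0$ up to phase. On level $k$, orthogonality gives $\langle z_k,W(t)H\rangle=R_k\cos t_k$.

Split every factor into $\lceil\pi^2\lambda/(2\epsilon)\rceil$ equal gates. The resulting circuit has $O(\lambda^2/\epsilon)$ gates and the same unitary. By (1), its truncated evolution is within $\epsilon$ of $W(t)$ in operator norm on every level. Hence

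$$
\|\hat H_k\|_2\ge(1-\epsilon)\|H\|_2,\qquad|\hat f_k(t)-R_k\cos t_k|\le\epsilon R_k .
$$

By (2), the gate angles depend continuously on $t$. The function $\hat f_k(t)-y_k$ is nonnegative on the face $t_k=0$ and nonpositive on the face $t_k=\pi$. The Poincaré–Miranda theorem [14] states that continuous functions on a cube with these sign conditions, one for each coordinate, have a common zero. This zero gives the required circuit. ∎

## Appendix B. Proof of Theorem 2

As in analyses of overparameterized circuits [15], we show that the kernel governing training is close to a group average. We also need the mixed kernel between the surrogate and the physical circuit.

Write $N=N_k$, $a_P=A_{P,k}$ and $u_P=iP/2$. Both $a_P$ and $u_P$ are anti-Hermitian with norm at most one. For $v\in\{a,u\}$, work on the complexification of $V_k\otimes V_k$ or on $V_k\otimes\mathbb C^{2^n}$, respectively. Define

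$$
J_P=a_P\otimes I+I\otimes v_P,\qquad W_j=e^{\theta_jJ_{P_j}}\cdots e^{\theta_1J_{P_1}},
$$

$$
\Gamma_v(\theta)=\frac1L\sum_{j=1}^LW_j^{-1}(a_{P_j}\otimes v_{P_j})W_j,\qquad\Omega_v=\frac1{|\mathcal G|}\sum_Pa_P\otimes v_P .
$$

Let $\mathcal T$ be the Haar average over $r\in SO(V_k)$ of conjugation by $r\otimes r$ if $v=a$, and by $r\otimes I$ if $v=u$. The average of an antisymmetric matrix under $SO(V_k)$ vanishes, so $\mathcal T\Omega_u=0$.

Each $e^{tJ_P}$ normalizes the group being averaged over, so conjugation by it commutes with $\mathcal T$. This conjugation also fixes $\mathcal T\Omega_v$. For $v=a$, this holds because $e^{ta_P}\in SO(V_k)$.

### B.1 Uniform averaging

**Lemma 8.** *Given $\beta\ge1$ and $\delta,\epsilon\in(0,1)$, there are $\ell,m_0\le\mathrm{poly}(N,\beta,1/\delta,1/\epsilon)$ such that, for each $m\ge m_0$, with probability at least $1-\epsilon$,*

$$
\|\Gamma_v(\theta)-\mathcal T\Omega_v\|\le\delta\quad\text{for both }v\text{ and all }\theta\text{ with }\|\theta-\theta^0\|_\infty\le\beta/L .
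$$

*Proof.* **Spectral gap.** We convert word length into a gap by the standard comparison argument [16]. Let $\mathcal D_P=[J_P,\cdot\,]$. It is anti-Hermitian for the Frobenius inner product and has norm at most four.

By Lemma 6, each $r\in SO(V_k)$ is a word of length at most $\Lambda$ whose physical unitary is a phase. Telescoping along this word and averaging over $r$ gives, for $\Psi\in\ker\mathcal T$,

$$
\|\Psi\|_F=\|\Psi-\mathcal T\Psi\|_F\le\pi\Lambda\max_P\|\mathcal D_P\Psi\|_F .
$$

The pulse distribution is symmetric, so $\mathcal M:=\mathbb E\,e^{-\xi\cdot\mathcal D}=\mathbb E\cos(i\xi\cdot\mathcal D)$. We have $\|\xi\cdot\mathcal D\|\le1$ and $\mathbb E(i\xi\cdot\mathcal D)^2=\tau^2\sum_P\mathcal D_P^\dagger\mathcal D_P$. Since $0\le\cos x\le1-x^2/3$ on $[-1,1]$,

$$
0\preceq\mathcal M\preceq1-\gamma\quad\text{on }\ker\mathcal T,\qquad\gamma=\frac{\tau^2}{3\pi^2\Lambda^2}.
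$$

**One window.** Consider $q$ independent pulses $\xi_1,\dots,\xi_q$. Put $K_0=I$ and $K_r=e^{\xi_r\cdot J}K_{r-1}$, and define

$$
\Psi_\xi=\frac1m\sum_{p=0}^{m-1}e^{-(p/m)\xi\cdot\mathcal D}(\Omega_v-\mathcal T\Omega_v),\qquad\Xi=\frac1q\sum_{r=1}^qK_{r-1}^{-1}\Psi_{\xi_r}K_{r-1}.
$$

Each $\Psi_\xi$ is Hermitian, lies in $\ker\mathcal T$ and has norm at most two. Let $\Phi=\sum_{p\ge0}\mathcal M^p\,\mathbb E\Psi_\xi$. The underlying dimension is at most $16^n$, and $\mathcal M$ does not increase the operator norm. The $p$-th term therefore has norm at most $2\min\{1,4^n(1-\gamma)^p\}$, which gives $\|\Phi\|=O(n/\gamma)$.

Since $\Phi-\mathcal M\Phi=\mathbb E\Psi_\xi$, the Hermitian matrices

$$
\Delta_r=K_{r-1}^{-1}(\Psi_{\xi_r}-\Phi)K_{r-1}+K_r^{-1}\Phi K_r
$$

are martingale differences. They have norm at most some $\zeta=O(n/\gamma)$, and

$$
q\,\Xi=\sum_{r=1}^q\Delta_r+\Phi-K_q^{-1}\Phi K_q .
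$$

For such differences in dimension $d$, the matrix Azuma inequality [17, Theorem 7.1] gives

$$
\Pr\Big[\Big\|\sum_r\Delta_r\Big\|\ge x\Big]\le2d\,e^{-x^2/(8q\zeta^2)} .
$$

Let $\nu=2\lceil8\beta/\delta\rceil$. A polynomial choice of $q$, independent of $m$, ensures $\|\Xi\|\le\delta/2$ except with probability $\epsilon/(2\nu)$.

**The whole circuit.** Take $\ell=\nu q$ and divide the pulses into $\nu$ consecutive windows. Each window lies in one half of the circuit, so its pulses are independent and uniform. By a union bound, $\|\Xi\|\le\delta/2$ for every window and both $v$, with probability at least $1-\epsilon$.

Fix $\theta$ in the stated box and a window. Let $W_*$ be the product of the gates preceding that window. Replacing $\theta$ by $\theta^0$ within the window changes any partial product by at most $2\beta/\nu$. Since $\sum_P|\xi_P|\,\|J_P\|\le1/2$, one layer at $\theta^0$ is within $1/m^2$ of $e^{\xi\cdot J/m}$, and a partial layer is within $1/m$ of the identity. For a gate $j$ in layer $p+1$ of the window's pulse $r$, it follows that

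$$
\big\|W_j-e^{(p/m)\xi_r\cdot J}K_{r-1}W_*\big\|\le\frac{2\beta}\nu+\frac{q+1}m\le\frac\delta4,
$$

provided $m\ge m_0=\lceil8(q+1)/\delta\rceil$.

The average of the summands of $\Gamma_v$ over this window is therefore within $\delta/2$ of $\mathcal T\Omega_v+W_*^{-1}\Xi W_*$. Averaging over the windows proves the lemma. ∎

### B.2 The optimization trajectory

Set

$$
c=\epsilon/N^2,\qquad\beta=5/c,\qquad\delta=\epsilon/(4\beta).
$$

Then $\delta\le c/4$ and $\eta L\le\delta$. Take $\ell$ from Lemma 8, and consider the box $\|\theta-\theta^0\|_\infty\le\beta/L$. In this box, $\|\theta\|_\infty\le(1+\beta)/m$ and $\|\theta\|_2^2\le|\mathcal G|\ell(1+\beta)^2/m$. Choose a polynomial $m\ge m_0$ so that $\|\theta\|_\infty+\|\theta\|_2^2\le\delta$ and $\ell/m\le\delta$. Assume the event of Lemma 8.

Let $h=H/\|H\|_2$ and $z=z_k/\sqrt{D_k}$, and put

$$
\phi=\hat f_k/R_k,\qquad O_j=e^{\theta_ja_{P_j}}\cdots e^{\theta_1a_{P_1}},\qquad F=\langle z,O_Lh\rangle .
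$$

All first and second partial derivatives of $\phi$, $F$ and $U$ have norm at most one. By (1), the truncated evolution is within $\|\theta\|_2^2/2\le\delta$ of $O_L$ throughout the box. This gives the claimed bound on $\|\hat H_k\|_2$. Equation (1) and its derivative also give

$$
|\phi-F|\le\delta,\qquad|\partial_j\phi-\partial_jF|\le\delta . \tag{4}
$$

The mirrored pulses cancel up to the layer errors above. Thus, at $\theta^0$, both $O_L$ and $U$ are within $\ell/m\le\delta$ of the identity. In particular, $\phi(\theta^0)\le1-2\epsilon+2\delta\le1-\epsilon$.

**The surrogate decreases.** With $x=O_L^{-1}z$, we have $\partial_jF=\langle x,O_j^{-1}a_{P_j}O_jh\rangle$. Hence

$$
\frac1L\|\nabla F\|_2^2=\langle x\otimes x,\Gamma_a(h\otimes h)\rangle\ge\frac1{|\mathcal G|}\sum_P\mathbb E_r\langle rx,a_Prh\rangle^2-\delta .
$$

Write $x=Fh+\sqrt{1-F^2}\,h^\perp$, with $h^\perp$ a unit vector orthogonal to $h$. The matrix $r^{-1}a_Pr$ is antisymmetric, and all its off-diagonal entries have the same second moment in any orthonormal basis. Since $\|a_P\|_F^2\ge2$,

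$$
\mathbb E_r\langle rx,a_Prh\rangle^2=(1-F^2)\frac{\|a_P\|_F^2}{N(N-1)}\ge\frac{2(1-F^2)}{N^2}.
$$

Together with (4), this gives

$$
\frac1L\|\nabla\phi\|_2^2\ge\frac{2(1-\phi^2)}{N^2}-4\delta\ge c\qquad\text{whenever }|\phi|\le1-\epsilon .
$$

The Hessian of $\phi$ has norm at most $L$, and $\eta\le1/L$. Each step therefore decreases $\phi$ by at least $\eta\|\nabla\phi\|_2^2/2$, which is at least $\eta Lc/2$ in this range.

Let $S=\lceil4/(\eta Lc)\rceil$, so that $\eta LS\le\beta$. Each step moves each coordinate by at most $\eta$, so the first $S$ iterates lie in the box. If all of them had $\phi>-(1-\epsilon)$, the total decrease would be at least two, which is impossible. The target is thus reached within $S\le5N^2/(\epsilon\eta L)$ steps.

**The unitary stays near the identity.** Since $U^\dagger=e^{\theta_Lu_{P_L}}\cdots e^{\theta_1u_{P_1}}$,

$$
\frac1L\sum_j\partial_jF\;\partial_jU^\dagger=U^\dagger\,(\langle x|\otimes I)\,\Gamma_u\,(|h\rangle\otimes I).
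$$

This has norm at most $\delta$, because $\mathcal T\Omega_u=0$. By (4), replacing $F$ by $\phi$ adds at most $\delta$. A step has $\ell_1$-norm at most $\eta L$, so Taylor's theorem bounds the change of $U$ in one step by

$$
2\eta L\delta+(\eta L)^2\le3\eta L\delta .
$$

After at most $S$ steps, $\|U-I\|\le\delta+3\beta\delta\le\epsilon$. ∎
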